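\documentclass[twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near-Linear Best-Response Schedules for Task Allocation among Socially Inhibited Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many decisions a swarm of self-interested agents needs in order to reach a Nash stable task allocation. Each of $n$ agents selects one task and weakly prefers to perform it in a smaller coalition. We assume that no agent is indifferent between different tasks, which can be arranged by a fixed tie-breaking rule. We show that $O(n\log^2 n)$ best responses suffice from any initial partition and for any number of tasks, when the deciding agents are chosen by a polynomial-time scheduler with access to their preferences. The earlier bounds, for this model and for the equivalent singleton congestion games with player-specific payoffs, are quadratic in $n$. If the scheduler may use any improving move, we show that the worst case is exactly $\lfloor 3n/2\rfloor$ moves. The bound for best responses is therefore optimal up to its logarithmic factors.
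\end{abstract}

\begin{IEEEkeywords}
Task allocation, Game theory, Hedonic games, Congestion games, Best-response dynamics
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A robotic swarm that faces several tasks has to divide itself into teams. One approach lets the robots, or \emph{agents}, take turns in joining the team they like best, until nobody wishes to change. The outcome is called a \emph{Nash stable} partition. Since every change has to be announced to the swarm, the number of changes is a basic measure of the scalability of this approach.

Jang, Shin, and Tsourdos \cite{JST} formulated this process as an anonymous hedonic game named GRAPE. Their agents have \emph{social inhibition}: for each task, they weakly prefer fewer co-workers. Their convergence theorem \cite[Theorem 2]{JST} bounds the number of iterations for $n$ agents by $n(n+1)/2$. The proof admits the agents one by one and restores stability after each admission. Some control over the order of decisions is necessary, because best responses in an arbitrary order can cycle \cite{Mil}.

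This paper shows that a better order reduces the number of iterations to $O(n\log^2 n)$, from any initial partition. As in \cite{JST}, each iteration moves a single agent to its most preferred coalition. We assume that the agents have no ties between tasks, or that they break such ties by a fixed rule. The order is computed in polynomial time from the agents' preferences. We make no claim about the randomized order produced by the decentralized mutex routine of \cite{JST}.

The rest of the paper proceeds as follows. Section~\ref{sec:related} reviews earlier bounds and lists the contributions. Section~\ref{sec:main} constructs the schedule and proves its convergence. Section~\ref{sec:analysis} discusses its computation and gives lower bounds. Section~\ref{sec:improving} treats improving moves that need not be best responses, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

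\subsection{Hedonic Games and Congestion Games}

Nash stability in hedonic games was studied by Bogomolnaia and Jackson \cite{BJ}. Darmann \cite{Dar} showed that a Nash stable assignment can be found in polynomial time when anonymous agents prefer smaller groups, and GRAPE \cite{JST} builds on that result.

The same model is known in game theory as a singleton congestion game with player-specific payoffs. Milchtaich \cite{Mil} proved the existence of an equilibrium by adding one player at a time. He also proved that, with $m$ strategies, some sequence of at most $m\,n(n+1)/2$ best responses leads from any given profile to an equilibrium. Polynomial bounds for improving moves were later obtained for matroid games \cite{ARV} and for games with consistent priorities \cite{Tak}. Ackermann and R\"oglin \cite{AR} studied random orders in games without ties and conjectured that they can take superpolynomial time. Further results are available when the payoff of a task is common to all agents \cite{Ieong,EKM}, but these games have a potential function, which ours lack. To our knowledge, no subquadratic bound was known for general player-specific payoffs.

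\subsection{Auctions and Augmenting Paths}

Our construction borrows four classical ideas. Coalition sizes are raised like the prices of an ascending auction \cite{KC,DGS}. Progress is made along the shortest of many disjoint paths, as in the analysis of Hopcroft and Karp \cite{HK}. The exchange in Lemma~\ref{lem:cycle} is in the spirit of top trading cycles \cite{SS}. The final count uses a cost-to-gain rule and harmonic sums, as in greedy set cover \cite{Chv}.

These ideas do not apply directly, because an agent cannot be sent to an arbitrary task. It moves only if it gains at the \emph{actual} coalition sizes, and then only to its favorite task. Most of our work goes into keeping the outcome of the auction reachable by such moves.

\subsection{Main Contributions}

Let $H_r=1+\frac12+\dots+\frac1r$, with $H_0=0$. Let $m$ be the number of tasks and $\mu=\min\{n,m\}$. For socially inhibited agents without ties between tasks, we prove the following.
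\begin{enumerate}
\item From every partition, a suitably chosen sequence of at most $6nH_nH_\mu$ best responses reaches a Nash stable partition (Theorem~\ref{thm:main}). This is an asymptotic improvement on both \cite[Theorem 2]{JST} and the bound of \cite{Mil}.
\item If any improving move may be chosen, $\lfloor 3n/2\rfloor$ moves suffice. For every $n$, some instance with $m=n+2$ needs this many (Theorem~\ref{thm:improving} and Proposition~\ref{prop:lower}).
\item Restoring stability after each admission can require $\Omega(n^2)$ moves in every order of admission (Proposition~\ref{prop:admission}). A sharper analysis of that procedure therefore cannot give our bound.
\end{enumerate}

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Nomenclature}
\centering
\begin{tabular}{p{0.6in}p{2.5in}}
\hline
Symbol & Description\\
\hline\hline
$n$, $m$ & the numbers of agents and of tasks\\
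$(k,p)$ & task $k$ performed by $p$ agents\\
$\Pi(i)$, $\sigma(i)$ & the current task and the target of agent $i$\\
$x_k$, $d_k$ & the numbers of agents at, and targeting, task $k$\\
$y_k$, $w_k$ & the base and the threshold of task $k$\\
$z_{ik}$ & the size of task $k$ quoted to agent $i$\\
$K$ & $n-\sum_k y_k$\\
$e_k$ & the unit vector of task $k$\\
\hline
\end{tabular}
\end{table}

\section{Scheduling Best Responses in GRAPE}\label{sec:main}

\subsection{Problem Formulation}

There are $n$ agents and $m$ tasks. Agent $i$ has a complete and transitive preference relation $\succeq_i$ over the pairs $(k,p)$, where $k$ is a task and $p\in\{1,\dots,n\}$ is a coalition size. The \emph{void task} of \cite{JST}, whose value does not depend on $p$, is counted among the $m$ tasks and needs no separate treatment.

\begin{assumption}[\emph{Social inhibition, or SPAO}]\label{as:spao}
$(k,p)\succeq_i(k,p+1)$ for all $i$, $k$, and $p<n$.
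\end{assumption}

\begin{assumption}[\emph{No ties between tasks}]\label{as:ties}
No agent is indifferent between $(j,p)$ and $(k,q)$ when $j\ne k$.
\end{assumption}

A \emph{partition} $\Pi$ assigns a task $\Pi(i)$ to every agent $i$. The agents assigned to $k$ are its \emph{members}, and the others are its \emph{outsiders}. The number of members of $k$ is denoted by $x_k$.

\begin{definition}[\emph{Moves and stability}]
A move of agent $i$ from $j=\Pi(i)$ to $k\neq j$ is \emph{improving} if $(k,x_k+1)\succ_i(j,x_j)$. It is a \emph{best response} if, in addition, $(k,x_k+1)\succeq_i(h,x_h+1)$ for all $h\ne j$. A partition is \emph{Nash stable} if it admits no improving move.
\end{definition}

Best responses are exactly the moves that advance the iteration counter in \cite[Algorithm 1]{JST}.

\begin{remark}[\emph{Ties}]\label{rem:ties}
An agent with ties can break them by task index. The refined preference satisfies both assumptions, and a partition that is Nash stable for the refined preferences is Nash stable for the original ones. Our upper bounds therefore apply to every SPAO instance, provided that an agent may also move to an equally good coalition that its tie-breaking rule favors.
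\end{remark}

For convenience, every agent ranks dummy pairs $(k,0)$ above, and dummy pairs $(k,n+1)$ below, all real pairs, without ties.

\subsection{Proposed Approach: Plans}

The scheduler maintains a tentative destination for each agent. These destinations may be revised many times before anybody moves.

\begin{definition}[\emph{Plan}]
A \emph{plan} consists of an integer \emph{base} $y_k\ge0$ and a \emph{threshold} $w_k\in\{y_k,y_k+1\}$ for each task $k$, and a \emph{quote} $z_{ik}\in\{y_k,y_k+1\}$ for each agent $i$ and task $k$. The \emph{target} $\sigma(i)$ is the task $k$ for which $i$ ranks $(k,z_{ik})$ highest. The \emph{demand} $d_k$ is the number of agents with target $k$. Agent $i$ is \emph{settled} if $\sigma(i)=\Pi(i)$.
\end{definition}

The \emph{plan graph} is a directed multigraph on the tasks, with one arc from $\Pi(i)$ to $\sigma(i)$ for each unsettled agent $i$. We identify such an agent with its arc. There are at most $n$ arcs, and the out-degree of $k$ minus its in-degree is $x_k-d_k$. A \emph{trail} is a directed walk that repeats no arc, and a \emph{cycle} is a simple directed cycle. Components are taken without regard to direction.

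We will keep $x\ge y$ and $d\ge y$. A task $k$ is a \emph{source} if $x_k>y_k$, and a \emph{sink} if $d_k>y_k$. The sums of $x$ and $d$ over a component are equal, so a component contains a source if and only if it contains a sink. Such a component is \emph{active}. Every other component is \emph{idle}. It satisfies $x=y=d$, and its arcs decompose into cycles.

A task $k$ is \emph{open}, \emph{full}, or \emph{overfull} according as $x_k<w_k$, $x_k=w_k$, or $x_k>w_k$. When $x\ge y$, an open task has $x_k=y_k=w_k-1$. A source is never open.

\begin{definition}[\emph{Restless}]
An agent $i$ with $\Pi(i)=j$ is \emph{restless} if $(h,y_h+1)\succ_i(j,y_j)$ for some $h\ne j$. In that case, $b(i)$ denotes the task $h\ne j$ for which $i$ ranks $(h,y_h+1)$ highest.
\end{definition}

Whether an agent is restless depends only on its current task and on $y$. If $x=y$ and nobody is restless, the partition is Nash stable.

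\begin{definition}[\emph{Valid plan}]
A plan is \emph{valid} if
\begin{itemize}
\item[(V1)] $z_{ik}\le w_k$ for every member $i$ of $k$, and $z_{ik}\ge w_k$ for every outsider $i$ of $k$;
\item[(V2)] $d\ge y$;
\item[(V3)] $x\ge y$;
\item[(V4)] no idle component contains both an open task and a restless agent, where a component contains the members of its tasks.
\end{itemize}
\end{definition}

The \emph{initial plan} has $y_k=0$ and $w_k=1$ for all $k$, with quote $0$ for members and $1$ for outsiders. It is valid for every partition.

\subsection{Moving Agents along Trails and Cycles}

\begin{lemma}\label{lem:move}
Suppose that (V1) holds.
\begin{itemize}
\item[(a)] A settled agent is not restless.
\item[(b)] Let $i$ be an arc from $j$ to $k$. If $x_j\ge w_j$ and $x_k<w_k$, the move of $i$ to $k$ is improving. If also $x_h\ge y_h$ for all $h\ne j,k$, it is a best response.
\end{itemize}
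\end{lemma}

\begin{proof}
If $i$ is settled at $j$, then for all $h\neq j$,
\[
(j,y_j)\succeq_i(j,z_{ij})\succ_i(h,z_{ih})\succeq_i(h,y_h+1).
\]
This proves (a). In (b), we have $x_k+1\le w_k\le z_{ik}$ and $z_{ij}\le w_j\le x_j$. Hence
\[
(k,x_k+1)\succeq_i(k,z_{ik})\succ_i(j,z_{ij})\succeq_i(j,x_j).
\]
If $x_h\ge y_h$, then also $(k,z_{ik})\succ_i(h,z_{ih})\succeq_i(h,x_h+1)$.
\end{proof}

Whenever an agent $i$ has moved from $j$ to its target $k$, we set $z_{ij}=y_j+1$ and $z_{ik}=w_k$. This preserves (V1). It changes no target, since $z_{ij}$ does not fall and $z_{ik}$ does not rise. Thus $i$ becomes settled and its arc disappears.

\begin{lemma}\label{lem:trail}
Suppose that (V1) and (V3) hold. Let $j_0,\dots,j_r$ be a trail from a source to an open task, with none of $j_1,\dots,j_r$ overfull. Then its agents can move to their targets in $r$ best responses, which change $x$ to $x-e_{j_0}+e_{j_r}$.
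\end{lemma}

\begin{proof}
We use induction on $r$. Suppose that the trail visits an open task $h\ne j_r$. Split it at that visit and apply the induction hypothesis to the first part. Afterwards $h$ is a full source, $j_r$ is still open, (V3) holds, and no task has become overfull. The hypothesis then applies to the second part.

Otherwise, every task among $j_1,\dots,j_r$ other than $j_r$ is full. Put $x'=x+e_{j_r}$. Then $x'=w$ at $j_1,\dots,j_r$, and $x'_{j_0}\ge w_{j_0}$. Move the agents \emph{backwards}, that is, from the last arc to the first. Just before the move from $j_{t-1}$ to $j_t$, the sizes are $x'-e_{j_t}$. So the move is a best response by Lemma~\ref{lem:move}(b).
\end{proof}

A cycle of full tasks has no vacancy with which to start. A restless agent can create one.

\begin{lemma}\label{lem:cycle}
Suppose that (V1) and (V3) hold. Let $C$ be a cycle that contains a restless agent, with $x=y=w$ on all its tasks. There is a task $g(C)$, determined by $C$ and $y$, with the following property. If $x_{g(C)}=y_{g(C)}$, then all agents of $C$ can be settled by at least one and at most $|C|+1$ best responses, possibly after raising some of their quotes. This preserves (V1), the vectors $x,y,w,d$, and the tasks and quotes of all other agents.
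\end{lemma}

\begin{proof}
We use the following observation. If $u$ is restless, $x\ge y$, and $x=y$ at $\Pi(u)$ and at $b(u)$, then the move of $u$ to $b(u)$ is a best response.

\emph{Case 1: some restless agent $u$ of $C$ has $b(u)$ outside $C$.} Put $g=g(C)=b(u)$, and move $u$ to $g$. The other agents of $C$ now move backwards, each into the place just vacated. These moves are best responses by Lemma~\ref{lem:move}(b). At the end, the target $k$ of $u$ has size $y_k-1$, task $g$ has size $y_g+1$, and every task $h\ne k$ has size at least $y_h$. For all $h\ne k$,
\[
(k,y_k)\succeq_u(k,z_{uk})\succ_u(h,z_{uh})\succeq_u(h,y_h+1).
\]
So the move of $u$ from $g$ to $k$ is a best response. We update the quotes of $u$ as if it had moved directly to $k$.

\emph{Case 2: $b(u)$ lies on $C$ for every restless agent $u$ of $C$.} Let $g(C)$ be any task of $C$. For each restless $u$, walk backwards along $C$ from $b(u)$ until the arc of a restless agent has been traversed. Call that agent $f(u)$, and call the traversed path $P(u)$. Thus $P(u)$ starts with $f(u)$, ends at $b(u)$, and contains no other restless agent. Let $U$ be the set of agents on one cycle of the map $f$. Since $f$ permutes $U$, the paths $P(u)$, $u\in U$, are arc-disjoint, and their first arcs are exactly the agents of $U$.

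For every agent $i$ on these paths, set $z_{ih}=y_h+1$ for all $h\ne\Pi(i)$. Its quote at $\Pi(i)$ is $y_{\Pi(i)}$ by (V1). Hence each $u\in U$ now targets $b(u)$, and the other agents on the paths are settled. Before this change, the agents of $P(u)$ targeted each task of $P(u)$ except the first, once each. After it, the same tasks are targeted by the non-restless agents of $P(u)$ and by $u$. Therefore $d$ is unchanged.

Each task of $C$ is still the current task of exactly one agent of $C$ and the target of exactly one. So the unsettled agents of $C$ form vertex-disjoint cycles. Each of these contains some $u\in U$, because a cycle of unchanged arcs would be all of $C$. In each cycle in turn, move $u$ to $b(u)$ and let the other agents follow backwards. The observation and Lemma~\ref{lem:move}(b) show that all these moves are best responses, and each cycle restores $x$.
\end{proof}

\subsection{Revising the Plan}

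Call a task $k$ \emph{ripe} if $w_k$ and all quotes at $k$ equal $y_k+1$. The following rules may be applied at a sink $k$.
\begin{itemize}
\item[(R1)] Raise the quote of one outsider from $y_k$ to $y_k+1$.
\item[(R2)] If $w_k=y_k$ and all outsiders have quote $y_k+1$, increase $w_k$ by one.
\item[(R3)] If $w_k=y_k+1$, raise the quote of one member from $y_k$ to $y_k+1$.
\item[(R4)] If $k$ is ripe and $x_k>y_k$, increase $y_k$ by one.
\end{itemize}
Raising one quote at $k$ lowers $d_k$ by at most one and lowers no other demand. Hence the rules preserve (V1)--(V3). Rules (R1)--(R3) do not affect who is restless. Rule (R4) changes no arc, and the only agents it can make restless are members of $k$.

We \emph{allow} an application of a rule only if (V4) holds afterwards. A valid plan is \emph{stalled} if no application is allowed. Each rule increases a bounded integer, so repeated applications end in a stalled plan.

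\begin{lemma}\label{lem:stall}
In a stalled plan, every sink $k$ has one of the following types.
\begin{itemize}
\item[I.] Task $k$ is ripe and open.
\item[II.] Task $k$ is ripe and $x_k=d_k=y_k+1$. Its component $Q$ contains an open task and has no other source or sink.
\item[III.] We have $x_k=w_k=y_k$, and exactly one outsider $i$ has quote $y_k$ at $k$. There is a connected set $Q\ni k$ of tasks that contains an open task, a restless agent, and no source. The only arc between $Q$ and the other tasks is $i$, which enters $Q$ at $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Rule (R2) changes only the threshold of a task in an active component. Rule (R3) at most adds an arc, and it does not change the sources. So both are always allowed.

Suppose that $k$ is ripe. If $x_k=y_k$, it has Type I. Otherwise (R4) applies but would violate (V4). The violation can occur only in the component of $k$, which would become idle and must contain an open task. This gives Type II.

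Suppose that $k$ is not ripe. Since neither (R2) nor (R3) applies, some outsider $i$ has quote $y_k$, and so $w_k=y_k$. Raising this quote would violate (V4), so it would change the target of $i$ from $k$ to another task. That task would then be a sink, and the component of $\Pi(i)$ would be active. The violation must therefore occur in the new component $Q$ of $k$. This component would be idle, would contain an open task and a restless agent, and would not contain $\Pi(i)$. This gives all assertions of Type III except the uniqueness of $i$.

Let $i'$ be another outsider with quote $y_k$. By the same argument it targets $k$, so its arc lies inside $Q$. The arcs inside $Q$ decompose into cycles, so $i'$ lies on a cycle. Raising its quote would thus leave $k$ connected to $\Pi(i')$, whose component would be active. This application would be allowed, a contradiction.
\end{proof}

Put $K=n-\sum_k y_k$. A \emph{decomposition} is a partition of the arcs of the active components into $K$ trails, of which $x_k-y_k$ start at $k$ and $d_k-y_k$ end at $k$, for every $k$. To obtain one, add an auxiliary vertex with $x_k-y_k$ arcs to each $k$ and $d_k-y_k$ arcs from each $k$. Then cut an Euler circuit of its component at the auxiliary vertex.

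In a stalled plan, we give each trail the type of its final sink. A trail of Type II or III contains every arc whose tail is in $Q$, because no other trail can meet $Q$. In particular, every trail visits an open task and has at least one arc.

\begin{lemma}\label{lem:complete}
Let $\tau$ be a trail in a decomposition of a stalled plan, with no overfull task after its start. Then its agents can be settled by one best response each, in such a way that the resulting plan is valid and the final task of $\tau$ is full. For Types I and II, this ends with an application of (R4).
\end{lemma}

\begin{proof}
Let $k$ be the final task. The quote updates that accompany moves keep a ripe task ripe.

For Type I, apply Lemma~\ref{lem:trail} to $\tau$. Now $x_k=y_k+1$, and we apply (R4).

For Types II and III, split $\tau$ at a visit to an open task $h\in Q$ and apply Lemma~\ref{lem:trail} to the first part. This makes $h$ a source. In Type II, the trail started at $k$, so $k$ is now open. Apply Lemma~\ref{lem:trail} to the second part, and then apply (R4). In Type III, the first part includes agent $i$, so all outsiders of $k$ now have quote $y_k+1$. Apply (R2), which makes $k$ open, and then apply Lemma~\ref{lem:trail} to the second part.

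Conditions (V1)--(V3) are preserved. For (V4), note that the other trails of the decomposition still start at sources. Hence every idle component either was idle before or is a single task without arcs. In the first case, no task in it has become open and no agent in it has become restless. In the second case, its members are settled and thus not restless.
\end{proof}

We call this procedure \emph{completing} $\tau$.

\subsection{Convergence to a Nash Stable Partition}

The schedule has two stages. The first reduces
\[
D=\sum_k\max\{x_k-w_k,0\}
\]
to zero. The rules never increase $D$.

\begin{lemma}\label{lem:first}
From a stalled plan with $D>0$, at most $n/D$ best responses lead to a valid plan in which $D$ is smaller by one.
\end{lemma}

\begin{proof}
In any decomposition, at least $D$ trails start at overfull tasks. The shortest of them, $\tau$, has at most $n/D$ arcs. Suppose that $\tau$ visits, after its start, an overfull task at which another trail starts. Then we transfer the initial part of $\tau$ to the front of that trail. This shortens $\tau$, which still starts at an overfull task. Repeat this as long as possible, and let $j$ and $k$ be the first and last tasks of the resulting trail $\tau$. It has Type I or III, because a trail of Type II starts at a full task.

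If no task after the start of $\tau$ is overfull, we complete $\tau$. Otherwise, since a trail starts at every overfull task, the only overfull task on $\tau$ is $j$, and no other trail starts there. Hence $x_j=y_j+1$ and $w_j=y_j$. Write $\tau=\tau_1\tau_2$, where $\tau_2$ starts at the last visit to $j$. The trail $\tau_1$ is closed. In Type III it avoids $Q$, since $j\notin Q$ and no arc leaves $Q$.

Suppose that $\tau_1$ visits an open task $h\ne k$. Shift $\tau_1$ cyclically so that it starts at $j$ and reaches $h$ before returning to $j$. Apply Lemma~\ref{lem:trail} to the part from $j$ to $h$. Now $j$ is full, and the rest of $\tau$ starts at the source $h$ and has no overfull task. The properties of $k$ in Lemma~\ref{lem:stall} are unaffected, so the proof of Lemma~\ref{lem:complete} applies to the rest of $\tau$.

If there is no such $h$, complete only $\tau_2$. Afterwards $j$ and $k$ are full, so no task of $\tau_1$ is open. The check of (V4) in Lemma~\ref{lem:complete} has one additional case, namely that $\tau_1$ forms an idle component by itself. That component has no open task, so (V4) holds.

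In all cases, the overfull task $j$ loses one member and no task becomes overfull.
\end{proof}

In the second stage no task is overfull. Then $x_k\le y_k+1$ for all $k$, and hence $K\le\mu$. Let $\lambda_k$ be the number of restless members of $k$, and let $M\le\mu$ be the number of tasks with $\lambda_k>0$. Define
\[
\Phi=(H_n+1)K+\sum_k H_{\lambda_k},\qquad c=2H_n+1.
\]
Then
\begin{equation}\label{eq:phi}
0\le\Phi\le c\max\{K,M\}\le c\mu .
\end{equation}
If $\Phi=0$, then $x=y$ and nobody is restless, so the partition is Nash stable. Rules (R1)--(R3) do not change $\Phi$. Rule (R4) at $k$ decreases $\Phi$ by at least one: it lowers $K$ by one, raises $H_{\lambda_k}$ by at most $H_n$, and raises no other term.

\begin{lemma}\label{lem:second}
From a stalled plan with $D=0$ and $\Phi>0$, a nonempty sequence of best responses leads to a valid plan with $D=0$ and potential $\Phi'<\Phi$. The length of this sequence is at most
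\[
\frac{3n}{2}\cdot\frac{\Phi-\Phi'}{\max\{K,M\}} .
\]
\end{lemma}

\begin{proof}
Fix a decomposition. Split the arcs of the idle components into cycles, and keep those cycles that contain a restless agent. By (V4), the components of these cycles have no open task, so $x=y=w$ on them. If $g(C)$ is a source, attach the cycle $C$ to the unique trail that starts at $g(C)$. A \emph{batch} is either a trail with its attached cycles or a single unattached cycle.

\emph{Every batch can be executed.} For an unattached cycle, apply Lemma~\ref{lem:cycle}. For a trail from $g$, begin to complete it. After the first application of Lemma~\ref{lem:trail}, we have $x_g=y_g$, and $y$ has not changed. At that moment, apply Lemma~\ref{lem:cycle} to each attached cycle, and then finish the completion. The cycles share no task with the trail. Settling them restores $x$, and at the tasks of the trail it can only raise outsiders' quotes. So it does not disturb the completion. What remains of their components is idle and has no open task. Thus the resulting plan is valid, and $D=0$.

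\emph{Cost.} The cost of a batch is its number of arcs plus its number of cycles, which bounds its number of moves. The batches are arc-disjoint, and every cycle has at least two arcs. Hence the costs sum to at most $3n/2$.

\emph{Gain.} The gain of a batch is the sum of $1/\lambda_{\Pi(i)}$ over its restless agents $i$, plus one if it contains a trail of Type I or II. Every gain is positive, except possibly for Type III, which is treated below. Executing the batch settles all its agents, so by Lemma~\ref{lem:move}(a) none of them remains restless. Since $H_\lambda-H_{\lambda-t}\ge t/\lambda$, and (R4) contributes a further unit, $\Phi$ falls by at least the gain.

Every restless agent is unsettled and therefore belongs to a batch. So the gains sum to at least $M$. A trail of Type III contains all restless members of the tasks of $Q$, and there is at least one such member. Its gain is therefore at least one, as is that of a trail of Type I or II. So the gains also sum to at least $K$.

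Consequently, a batch with the least ratio of cost to gain has ratio at most $3n/(2\max\{K,M\})$. We execute that batch.
\end{proof}

\begin{theorem}[\emph{Convergence}]\label{thm:main}
Under Assumptions~\ref{as:spao} and~\ref{as:ties}, from every initial partition there is a sequence of at most
\[
nH_n+\tfrac32\,n\,(2H_n+1)H_\mu\;\le\;6\,nH_nH_\mu
\]
best responses that ends in a Nash stable partition, where $\mu=\min\{n,m\}$.
\end{theorem}

\begin{proof}
Start with the initial plan. Before each use of Lemma~\ref{lem:first} or Lemma~\ref{lem:second}, apply allowed rules until the plan is stalled.

While $D>0$, use Lemma~\ref{lem:first}. The values of $D$ at these uses are distinct integers between $1$ and $n$. So the first stage takes at most $nH_n$ moves.

Then, while $\Phi>0$, use Lemma~\ref{lem:second}. By \eqref{eq:phi}, $\max\{K,M\}\ge\lceil\Phi/c\rceil$. A step from $\Phi$ to $\Phi'$ therefore takes at most
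\[
\frac{3n}{2}\int_{\Phi'}^{\Phi}\frac{d\varphi}{\lceil\varphi/c\rceil}
\]
moves. Since $\Phi$ never increases in this stage, the intervals of integration do not overlap, and they lie in $[0,c\mu]$. So the second stage takes at most $\frac32 ncH_\mu$ moves. Each step makes at least one move, so the stage ends, and it ends with $\Phi=0$.
\end{proof}

\subsection{Scheduling Algorithm}

Algorithm~\ref{alg:main} summarizes the construction. It selects the deciding agents, and each selected agent simply joins its most preferred coalition.

\begin{algorithm}
\caption{Selection of the deciding agents}\label{alg:main}
\begin{algorithmic}[1]
\State Set up the initial plan for the given partition
\Loop
\State Apply allowed rules until the plan is stalled
\If{$D>0$}
\State Execute the step of Lemma~\ref{lem:first}
\ElsIf{$\Phi>0$}
\State Execute a batch with least cost per gain
\Else
\State \Return the current partition
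\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{Algorithmic Complexity}

Let $N$ be the number of moves. Rule (R4) is applied at most $n$ times, and so is (R2), since each use of (R2) at a task follows a use of (R4) there. Quotes lie between $0$ and $n+1$, and a move lowers at most one quote, by one. Hence (R1) and (R3) are applied at most $nm(n+1)+N$ times. Testing (V4), finding a decomposition, and selecting a trail or batch are elementary graph computations. Algorithm~\ref{alg:main} therefore runs in time polynomial in $n$ and $m$.

\begin{remark}[\emph{What is counted}]
Theorem~\ref{thm:main} counts changes of the partition. It does not count revisions of the plan or messages. The scheduler needs each agent's ranking of the pairs $(k,y_k)$ and $(k,y_k+1)$. It needs no utility values, but it does use more information than the partitions exchanged in \cite[Algorithm 1]{JST}. We have not optimized the constants. The stated bound is below $n(n+1)/2$ for every $m$ once $n\ge600$.
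\end{remark}

\subsection{Lower Bounds}

The next proposition shows that only the logarithmic factors in Theorem~\ref{thm:main} can be improved.

\begin{proposition}\label{prop:lower}
For every $n$, there are an instance with $m=n+2$ satisfying Assumptions~\ref{as:spao} and~\ref{as:ties}, and an initial partition, from which every sequence of improving moves to a Nash stable partition has length at least $\lfloor3n/2\rfloor$.
\end{proposition}

\begin{proof}
First let $n=2r$. Besides the void task, take tasks $V$ and $A_l,B_l$ for $l=1,\dots,r$. Agent $\alpha_l$ starts at $A_l$ and ranks
\[
(B_l,1)\succ(V,1)\succ(A_l,1).
\]
Agent $\beta_l$ starts at $B_l$ and has the same ranking with $A_l$ and $B_l$ exchanged. Each agent ranks the void task next and all remaining pairs below it. Under improving moves, every agent is always alone at one of its three listed tasks.

If $\alpha_l$ or $\beta_l$ is at $V$, then one of $A_l,B_l$ is empty, and the agent who ranks it first can improve. So $V$ is empty in any stable partition that is reached. Then no agent is at its initial task, and every pair has exchanged tasks. The first agent of a pair to move must go to $V$, so each pair makes at least three moves.

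For odd $n$, add an agent that starts at the void task and prefers to it only working alone on an additional task. The other agents rank that task below the void task. This adds one move.
\end{proof}

The procedure behind \cite[Theorem 2]{JST} can be quadratic even with two tasks besides the void task.

\begin{proposition}\label{prop:admission}
For $n=4r$, there is an instance with $m=3$ satisfying Assumptions~\ref{as:spao} and~\ref{as:ties} that has the following property. Any procedure that admits the agents one by one from the void task, and restores Nash stability among the admitted agents after each admission, makes at least $(r-1)^2$ moves.
\end{proposition}

\begin{proof}
All agents rank the void task last. Between the other two tasks, they always prefer a smaller coalition to a larger one. At equal size $p$, the $2r$ agents of the first kind prefer the first task if $p$ is odd and the second if $p$ is even. The $2r$ agents of the second kind do the opposite.

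With $2p-1$ agents admitted, a stable partition has sizes $p$ and $p-1$. Each member of the larger coalition must prefer its own task at size $p$, so these members all belong to the majority kind. Hence each agent of the minority kind is in the smaller coalition, which is at the task that it prefers at size $p$.

Consider such an agent after two more admissions. If its kind is still the minority, it is at the task that it prefers at size $p+1$. If its kind has become the majority, that kind has exactly $p+1$ admitted agents. They form the larger coalition, so the same conclusion holds. In both cases the agent has moved. The minority had at least $2p-1-2r$ agents, and summing over $p=r+1,\dots,2r-1$ gives $(r-1)^2$.
\end{proof}

\section{GRAPE with Improving Moves}\label{sec:improving}

Suppose now that an agent will accept any improving move proposed to it. A vacancy elsewhere can then no longer divert it from its target. This allows the whole plan to be computed before anybody moves.

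\begin{theorem}[\emph{Improving moves}]\label{thm:improving}
Under Assumptions~\ref{as:spao} and~\ref{as:ties}, from every initial partition there is a sequence of at most $\lfloor3n/2\rfloor$ improving moves that ends in a Nash stable partition. By Proposition~\ref{prop:lower}, this bound is attained for every $n$.
\end{theorem}

\begin{proof}
Starting from the initial plan, apply (R1)--(R4) without regard to (V3), (V4), or the condition $x_k>y_k$ in (R4). Some rule then applies at every sink. So the process ends with a plan that satisfies (V1) and $d=y$.

Consider a simple path whose first task has $x\ge w$, whose last task has $x<w$, and whose interior tasks have $x\in\{w-1,w\}$. Cut it at its open interior tasks, and execute the pieces in order, each one backwards. Every move goes from a task with $x\ge w$ to a task with $x<w$. By Lemma~\ref{lem:move}(b), every move is improving.

Suppose that $x\ne y$. The set of tasks reachable from a task with $x>y$ has no outgoing arc, so its total size is at most its total demand. It therefore contains a task with $x<y$. A shortest path from a task with $x>y$ to a task with $x<y$ has $x=y$ in its interior, so it is of the kind just considered. Executing it reduces $\sum_k|x_k-y_k|$ by two. We repeat this until $x=y$.

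The remaining arcs decompose into cycles. We treat each cycle that contains a restless agent $u$, restoring $x=y$ each time.
\begin{itemize}
\item If the cycle has a full task and an open task, execute the path from the former to the latter, and then the path back.
\item If all its tasks are full, apply Lemma~\ref{lem:cycle}.
\item If all its tasks are open, put $j=\Pi(u)$, $k=\sigma(u)$, and $h=b(u)$. Then $z_{uk}=y_k+1$, and
\[
(k,y_k+1)\succeq_u(h,z_{uh})\succeq_u(h,y_h+1)\succ_u(j,y_j).
\]
So the move of $u$ to $k$ is improving. The other agents follow in the direction of the cycle, and their moves are improving by Lemma~\ref{lem:move}(b).
\end{itemize}
At the end, $x=y$ and nobody is restless, so the partition is Nash stable. We have used at most one move per arc, plus at most one per cycle. There are at most $n$ arcs and at most $\lfloor n/2\rfloor$ cycles.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

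This paper showed that socially inhibited agents without ties between tasks can reach a Nash stable partition from any initial partition in $O(n\log^2n)$ suitably ordered best responses. If arbitrary improving moves can be chosen, the worst case is exactly $\lfloor3n/2\rfloor$ moves.

Three questions remain open. The first is whether $O(n)$ best responses always suffice. The second is whether the bounds hold for agents who have ties and never accept an equally good coalition, a case that Remark~\ref{rem:ties} does not cover. The third is whether a near-linear schedule can be found by agents who reveal only their current choices.

\begin{thebibliography}{99}

\bibitem{JST} I.~Jang, H.-S.~Shin, and A.~Tsourdos, ``Anonymous hedonic game for task allocation in a large-scale multiple agent system,'' \emph{IEEE Trans. Robotics}, vol.~34, no.~6, 2018. arXiv:1711.06871.

\bibitem{Mil} I.~Milchtaich, ``Congestion games with player-specific payoff functions,'' \emph{Games and Economic Behavior}, vol.~13, pp.~111--124, 1996.

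\bibitem{BJ} A.~Bogomolnaia and M.~O.~Jackson, ``The stability of hedonic coalition structures,'' \emph{Games and Economic Behavior}, vol.~38, pp.~201--230, 2002.

\bibitem{Dar} A.~Darmann, ``Group activity selection from ordinal preferences,'' in \emph{Proc. Algorithmic Decision Theory}, 2015.

\bibitem{ARV} H.~Ackermann, H.~R\"oglin, and B.~V\"ocking, ``Pure Nash equilibria in player-specific and weighted congestion games,'' \emph{Theoretical Computer Science}, vol.~410, pp.~1552--1563, 2009.

\bibitem{Tak} K.~Takazawa, ``A unified model of congestion games with priorities: Two-sided markets with ties, finite and non-affine delay functions, and pure Nash equilibria,'' arXiv:2407.12300, 2024.

\bibitem{AR} H.~Ackermann and H.~R\"oglin, ``On the convergence time of the best response dynamics in player-specific congestion games,'' arXiv:0805.1130, 2008.

\bibitem{Ieong} S.~Ieong, R.~McGrew, E.~Nudelman, Y.~Shoham, and Q.~Sun, ``Fast and compact: A simple class of congestion games,'' in \emph{Proc. AAAI}, 2005.

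\bibitem{EKM} E.~Even-Dar, A.~Kesselman, and Y.~Mansour, ``Convergence time to Nash equilibrium in load balancing,'' \emph{ACM Trans. Algorithms}, vol.~3, no.~3, 2007.

\bibitem{KC} A.~S.~Kelso and V.~P.~Crawford, ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, vol.~50, pp.~1483--1504, 1982.

\bibitem{DGS} G.~Demange, D.~Gale, and M.~Sotomayor, ``Multi-item auctions,'' \emph{J. Political Economy}, vol.~94, pp.~863--872, 1986.

\bibitem{HK} J.~E.~Hopcroft and R.~M.~Karp, ``An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs,'' \emph{SIAM J. Computing}, vol.~2, pp.~225--231, 1973.

\bibitem{SS} L.~Shapley and H.~Scarf, ``On cores and indivisibility,'' \emph{J. Mathematical Economics}, vol.~1, pp.~23--37, 1974.

\bibitem{Chv} V.~Chv\'atal, ``A greedy heuristic for the set-covering problem,'' \emph{Mathematics of Operations Research}, vol.~4, pp.~233--235, 1979.

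\end{thebibliography}

\end{document}
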